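# No Width Is Enough: A Continuum of Neurons in Leaky ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a Leaky ResNet must be to minimize its $L_2$-regularized loss. For fully-connected networks on $N$ datapoints, $N(N+1)$ neurons always suffice, and the same threshold appears for the 'Cost of Identity' of a single ResNet layer. We show that there is no such threshold for whole representation geodesics. For networks with learned input and output maps, at any effective depth and any ridge, we construct an open set of datasets of four points in the plane on which no near-optimal local minimum of finite width is stable under adding a neuron. On this set the excess loss at width $w$ is of exact order $w^{-4}$. Three of the points hold a two-dimensional representation in place, while the fourth must rotate through it as fast as possible. The fastest rotation requires neurons that switch on at a continuum of layers.

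## 1 Introduction

Weight decay makes neural networks sparse: on a finite training set, the regularized loss typically stops improving beyond a certain width.

For shallow networks this follows from Carathéodory's theorem [1]. For deep fully-connected networks (FCNNs), Jacot, Golikov, Hongler and Gabriel [2] showed that the loss reaches a plateau by width $N(N+1)$, whatever the depth, and that order $N^2$ neurons can be necessary. Finite-width representer theorems are now available in several function-space frameworks [3, 4, 5, 6]. These arguments prune one layer at a time.

Infinitely deep ResNets are described by NeuralODEs [7], whose minimal-norm paths follow Hamiltonian dynamics [8]. Jacot and Kaiser [9] used these dynamics to explain the Bottleneck structure of Leaky ResNets. Their analysis relies on *stable* minima, which remain local minima when a zero neuron is appended. They prove that stable minima of the Cost of Identity are non-negative, and that above width $N(N+1)$ any local minimum with a negative entry is connected to a saddle at constant cost [9, Propositions 2 and 3]. For whole paths, stability is an assumption [9, Proposition 5]. One would hope to remove it by taking the network wide enough.

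In this paper we show that this cannot be done, even with a width that depends on the dataset. The skip connection ties each neuron to itself across layers, so a neuron is a path, and two neurons that change sign at different layers are not interchangeable. We prove that, on our datasets, a new neuron can profitably be inserted between any two consecutive sign changes in a window of layers. To our knowledge, this is the first finite training set on which a ReLU architecture with weight decay is shown to have no plateau in the width.

Some ingredients have precedents. Our volume bound adapts the log-determinant bound of [10] to finite data. Splitting neurons to escape a local minimum is studied in [11]. Ruling out finitely supported optimizers by inserting an atom is also the strategy used for the Parisi measure in [12].

## 2 Leaky ResNets of Varying Width

To compare widths we place a linear map at each end of the network, as in the experiments of [9]. These maps are learned with weight decay, as in [13]. With $\sigma$ the entrywise ReLU, the activations $\alpha_p(x)\in\mathbb R^w$ and the output $f(x)$ are given by

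$$\alpha_0(x)=Ux,\qquad \partial_p\alpha_p=-\tilde L\alpha_p+W_p\sigma(\alpha_p)+\xi_p,\qquad f(x)=V\alpha_1(x).$$

The parameters $\theta=(U,W,\xi,V)$ carry the $L^2$ topology, and matrix norms are Frobenius norms. The loss is

$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N\|f(x_i)-y_i\|^2+\frac\lambda2\Big(\|U\|^2+\|V\|^2+\frac1{\tilde L}\int_0^1\big(\|W_p\|^2+\|\xi_p\|^2\big)dp\Big).$$

Its minimum $\mathcal L_w$ at width $w$ is attained, because weak convergence of the weights implies uniform convergence of the activations. Let $\mathcal L_\infty=\inf_w\mathcal L_w$. A local minimum is **stable** if it is still a local minimum after adding a neuron with zero weights.

**Theorem 1.** *For all $\tilde L,\lambda>0$ there are a nonempty open set of datasets $(x_i,y_i)_{i\le4}$ with $x_i,y_i\in\mathbb R^2$, and constants $c,C>0$, such that on each of these datasets:*

1. *No local minimum of any finite width with $\mathcal L(\theta)\le\mathcal L_\infty+c$ is stable.*
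2. *$\mathcal L_w-\mathcal L_{w+1}\ge c\,w^{-5}$ for all $w\ge C$.*
3. *$c\,w^{-4}\le\mathcal L_w-\mathcal L_\infty\le C\,w^{-4}$ for all $w\ge1$.*

In particular, every sufficiently wide global minimum is unstable. Below, $c$, $C$ and the constants in $O(\cdot)$ may change from line to line, but never depend on the width.

### 2.1 A Rescaling

The construction uses a specific depth $\tau$, defined in Section 3.1. The symmetries of [9] reduce every $\tilde L$ to it. Let $\gamma=\tau/\tilde L$ and $t=\tau p$, and choose a scale $\Lambda>0$. Divide

- $W$ and $\xi$ by $\tau$, and $U$ and $V$ by $\sqrt\gamma$;
- the inputs by $\Lambda$, and the outputs and targets by $\Lambda\gamma e^{\tau-\tilde L}$;
- the activations by $\Lambda\sqrt\gamma\,e^{(1-1/\gamma)t}=:1/\beta(t)$.

By homogeneity of $\sigma$, the dynamics become $\dot\alpha=-\alpha+W_t\sigma(\alpha)+\beta(t)\xi_t$ on $[0,\tau]$, and $\mathcal L=\frac{\lambda\gamma}2J$, where

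$$J(\theta)=\kappa\sum_{i=1}^4\|f(x_i)-y_i\|^2+\|\theta\|^2,\qquad \|\theta\|^2=\|U\|^2+\|V\|^2+\int_0^\tau\big(\|W_t\|^2+\|\xi_t\|^2\big)dt$$

and $\kappa=\Lambda^2\gamma e^{2(\tau-\tilde L)}/(2\lambda)$. As $\Lambda\to\infty$ we have $\kappa\to\infty$ and $\beta\to0$ uniformly. From now on we work with $J$, and write $J_\infty$ for its infimum over all widths.

### 2.2 Neurons as Particles

Let $X$ be the matrix of inputs, let $A_t=\alpha_t(X)$, and let $R$ have columns $r_i=\kappa(y_i-f(x_i))$. At a local minimum there are momenta $B_t\in\mathbb R^{w\times4}$, with $B_\tau=V^TR$ and $\dot B=B-\sigma'(A)\odot(W^TB)$, such that

$$U=B_0X^T,\qquad W_t=B_t\sigma(A_t)^T,\qquad \xi_t=\beta B_t\mathbf 1,\qquad V=RA_\tau^T.\tag{1}$$

The *gates* $\sigma'(A)$ take some value in $[0,1]$ where $A$ vanishes. To justify this, smooth $\sigma$ near zero and minimize $J(\theta')+\|\theta'-\theta\|^2$ over a small ball. The minimizers converge to $\theta$ as the smoothing is removed, and one passes to a weak limit of the gates.

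Each row $z=(a,b)\in\mathbb R^4\times\mathbb R^4$ of $(A,B)$ therefore solves the **neuron equation**

$$\dot a=-a+Kb,\qquad \dot b=b-DGDa,\qquad a(0)=X^TXb(0),\qquad b(\tau)=R^TRa(\tau).\tag{2}$$

Here $K=\sigma(A)^T\sigma(A)+\beta^2\mathbf 1\mathbf 1^T$ and $G=B^TB$ are shared by all neurons. The matrix $D$ is diagonal and holds the neuron's gates, so that $Da=\sigma(a)$. We write $\|z\|=\sup_t\|z(t)\|$.

The symplectic form $\Omega(z,z')=a\cdot b'-a'\cdot b$ of two neurons vanishes at $t=0$ and $t=\tau$, and satisfies

$$\dot\Omega=a'^T(DGD-D'GD')a.\tag{3}$$

## 3 A Continuum of Neurons

### 3.1 The Fastest Rotation

A *frame* is a matrix $E\in\mathbb R^{w\times2}$ with $E^TE=I_2$. It defines a network $\theta_E=(E,EE^T,0,E^T)$, whose squared norm $4+2\tau$ does not depend on $E$.

Let $e(s)=(-\sin s,\cos s)$. Write the rows of $E$ as $\sqrt{m_j}\,e(\vartheta_j)$ and set $\mu_E=\sum_jm_j\delta_{\vartheta_j}$. The activations of $\theta_E$ are $Eq(t)$, where for $\mu=\mu_E$

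$$\dot q=-q+\int e(s)\,\sigma(e(s)\cdot q)\,d\mu(s).\tag{4}$$

Call a positive measure $\mu$ *admissible* if it has compact support in $(-\frac\pi2,\frac\pi2)$ and $\int ee^Td\mu=I_2$. For such a measure, the polar angle $\psi\in(-\frac\pi2,\frac\pi2)$ of $q$ follows

$$\dot\psi=v_\mu(\psi):=\frac12\int_{s<\psi}\sin2(\psi-s)\,d\mu(s).$$

We look for the measure that rotates $q$ the fastest. Choose $\omega\in(\frac\pi2,\pi)$ such that, with $\omega'=\arcsin(\frac12\sin\omega)$,

$$\frac1{1+\cos\omega}=\log\frac{\tan(\omega/2)}{\tan(\omega'/2)}.$$

A solution exists, since the left side is the smaller one at $\frac\pi2$ and the larger one near $\pi$. Set

$$s_1=\frac{\pi-\omega}4,\quad s_2=\frac{\pi+\omega}4,\quad \psi_1=s_2-\frac{\omega'}2,\quad v_0=\frac1{4s_1+2\tan(\omega/2)},\quad \tau=\frac1{2v_0^2}.$$

**Proposition 2.** *For every admissible $\mu$, the solution with $\psi(0)=-\psi_1$ satisfies $\psi(\tau)\le\psi_1$. Equality holds exactly for the admissible measure*

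$$\mu^*=4v_0\mathbf 1_{[-s_1,s_1]}\,ds+2v_0|\cot\omega|\,(\delta_{s_1}+\delta_{-s_1})+\frac{2v_0}{\sin\omega}(\delta_{s_2}+\delta_{-s_2}).$$

*Its speed $v^*=v_{\mu^*}$ is even, positive on $I=[-\psi_1,\psi_1]$, and equal to $v_0$ on $[-s_1,s_1]$.*

### 3.2 Three Anchors and a Probe

We now force the network to solve this problem. For a small $\delta>0$, the **anchors** form an equilateral triangle with center $\bar x$:

$$x_1=(\delta,1),\quad x_2=(-\delta,1),\quad x_3=(0,1+\sqrt3\delta),\qquad y_i=x_i+\frac{r_i^*}\kappa,\quad r_i^*=\frac{x_i-\bar x}{2\delta^2}.$$

The vector $r_i^*$ is the gradient in $x_i$ of the log-area of the triangle. We have $\sum r_i^*=0$ and $\sum r_i^*x_i^T=I_2$.

A direction $e(s)$ is non-negative on the anchors exactly when $|s|\le s_\delta:=\operatorname{arccot}\delta$, and we require $s_\delta>s_2$. Frames made of such directions leave the anchors at rest, and they turn out to be optimal. Let $J_0$ be the loss without the fourth datapoint, and let $J^*=4+2\tau+\kappa^{-1}\sum\|r_i^*\|^2$ be its value at these frames.

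**Proposition 3.** *For $\delta$ small enough and then $\Lambda$ large enough, $J_0\ge J^*$ at every width. If $J_0(\theta)\to J^*$ along a sequence of networks of arbitrary widths, there are frames $E$ with $\|\theta-\theta_E\|\to0$ and $\|\sigma(-Ex_i)\|\to0$ for $i\le3$.*

Fix such $\delta$ and $\Lambda$. The **probe** is $x_4=(\cos\psi_1,-\sin\psi_1)$. From now on $q(t)$ and $\psi(t)$ denote its trajectory and angle under $\mu^*$. The target $y_4=q(\tau)$ completes the *reference dataset*.

Propositions 2 and 3 already show that this dataset has no optimal width. To obtain an open set and a rate, we push $y_4$ slightly further, in the direction $\nu=e(\psi_1)$. Call a local minimum **$\varrho$-good** if its dataset is within $\varrho$ of the reference one, $J(\theta)\le J_\infty+\varrho$, and $r_4\cdot\nu>0$. We write $\epsilon=\|r_4\|$.

**Proposition 4.** *For every $\varrho>0$ there are a nonempty open set of datasets and constants $\varrho',\epsilon_0>0$ such that, on these datasets, every local minimum with $J\le J_\infty+\varrho'$ is $\varrho$-good and has $\epsilon\ge\epsilon_0$.*

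### 3.3 The Gaps Between Neurons

Call a neuron **regular** if $a_1,a_2,a_3\ge c\|z\|$ at all layers, and $\dot a_4\ge c\|z\|$ wherever $|a_4|\le c\|z\|$. Then $a_4$ has at most one zero, the neuron's *crossing layer*.

While $a_4<0$, the neuron solves the linear *off system*, in which $DGD$ is the matrix $G^-$ obtained by zeroing the last row and column of $G$. While $a_4>0$, it solves the linear *on system*, in which $DGD=G$. A *gap* is an interval between consecutive crossing layers. We focus on the window $\mathcal T=\{t:|\psi(t)|\le s_1/2\}$.

**Proposition 5.** *For small $\varrho$, all nonzero neurons of a $\varrho$-good minimum are regular. The largest distance from a point of $\mathcal T$ to the set of crossing layers tends to zero with $\varrho$.*

To test whether a neuron crossing at $t\in\mathcal T$ would be useful, we define the **trial neuron** $z^t$. It solves the off system before $t$ and the on system after $t$, and it satisfies both boundary conditions of (2). Its position $a$ is continuous, with $a_3(t)=1$ and $a_4(t)=0$. Its momentum may jump in the two constrained coordinates:

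$$b(t-)-b(t+)=(0,0,S(t),\chi(t)).$$

Let $m(t)$ be the sum of $a_3(t)^2$ over the actual neurons that cross at $t$.

**Proposition 6.** *For small $\varrho$, at a $\varrho$-good minimum, $z^t$ exists, is unique and is regular for all $t\in\mathcal T$. Moreover:*

1. *On each gap in $\mathcal T$, the first four derivatives in $t$ of $z^t(0)$, $z^t(\tau)$, $S$ and $\chi$ are bounded by $C$.*
2. *At a crossing layer, $S=S'=\chi=0$ and $|S'''(t+)-S'''(t-)|\le Cm(t)$.*
3. *On each gap in $\mathcal T$, $S''''\le-c\,\epsilon$.*

Thus $S$ is negative inside every gap of the window. The next result shows that $S(t)$ is the marginal cost of the trial neuron.

**Proposition 7.** *At such a minimum, take a finite family of regular solutions of (2), together with $\sqrt\eta\,z^t$ for some $\eta\ge0$, such that $\sum\|z\|^2\le C$. Stack them into matrices $(A',B')$ with kernels $K',G'$, and define $\theta'$ by (1), keeping $R$ unchanged. Then*

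$$J(\theta')=J(\theta)+\eta S(t)+O\big(d^2+\eta\,d\,(|S(t)|+|\chi(t)|)\big),$$

*where*

$$d^2=\int_0^\tau\big(\|K'-K\|^2+\|G'-G\|^2\big)+\|A_\tau'^TA'_\tau-A_\tau^TA_\tau\|^2.$$

Propositions 2–7 are proven in the Appendix. Together they give both sides of the rate.

**Proof of Theorem 1.** Fix a small $\varrho$ and a dataset in the open set of Proposition 4. Let $\theta$ be a local minimum of width $w$ with $J\le J_\infty+\varrho'$. We absorb $\epsilon_0$ into the constants.

**Finding a gap.** By Proposition 5, the gaps that meet the middle half of $\mathcal T$ lie in $\mathcal T$, and so do their neighbors. One of them, $(t_1,t_2)$, has length $\ell\ge c/w$. Since $S$ has double zeros at both ends, the Hermite remainder formula at the midpoint $\bar t$ gives, for some $t'$ in the gap,

$$S(\bar t)=S''''(t')\,\ell^4/384\le-c\,\ell^4.$$

Let $P$ be the cubic with $P(t_1)=1$ and $P(t_2)=P'(t_1)=P'(t_2)=0$. Integrating by parts gives $S'''(t_1+)=-\int_{t_1}^{t_2}PS''''\ge c\ell$, and symmetrically $S'''(t_2-)\le-c\ell$. The same computation in the neighboring gaps gives $S'''(t_1-)\le0\le S'''(t_2+)$. Hence $m(t_1),m(t_2)\ge c\ell$.

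**Adding a neuron.** By uniqueness, the neurons crossing at $t_k$ are multiples of $z^{t_k}$. For $0<\eta\le c\ell$, multiply them by $\sqrt{1-\eta/(2m(t_k))}$ for $k=1,2$, and add the neuron $\sqrt\eta\,z^{\bar t}$.

Each kernel changes by $\eta$ times the contribution of $z^{\bar t}$, minus $\eta$ times the average contribution of $z^{t_1}$ and $z^{t_2}$. At a layer outside the gap, this is a second difference of a function of $t$ with bounded second derivative, so it is $O(\eta\ell^2)$. Inside the gap it is $O(\eta\ell)$. Therefore $d^2=O(\eta^2\ell^3)$.

We also have $S,\chi=O(\ell^2)$, since both vanish at $t_1$ and $t_2$. Proposition 7 now gives a network of width $w+1$ with

$$J(\theta')\le J(\theta)-c\,\eta\,\ell^4+C\eta^2\ell^3.$$

As $\eta\to0$, $\theta'$ tends to $\theta$ with a zero neuron appended, which proves part 1. Taking $\eta$ to be a small multiple of $\ell$ lowers the loss by at least $cw^{-5}$.

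**Removing neurons.** Take a global minimum $\theta$ whose width is large enough that $J\le J_\infty+\varrho'$. Cut $[0,\tau]$ at $O(n)$ points so that each open cell has length at most $\tau/n$, and the neurons crossing in it have $\sum\|z\|^2\le C/n$. Group the neurons by the cell or cut point where they cross, with two more groups for those that are always on or always off.

By Carathéodory's theorem, each group can be replaced by at most $73$ rescaled members while preserving $\sum\|z\|^2$ and the matrices $\sum zz^T$ at both ends of its cell. For a group without a cell, we match $\sum zz^T$ at any one layer.

Outside their cell, the neurons of a group solve a common linear equation, so their contribution to the kernels is unchanged. Inside it, the old and new contributions are $O(1/n)$-Lipschitz and agree at the ends, so they differ by $O(n^{-2})$. Proposition 7 with $\eta=0$ gives a network of width $O(n)$ and loss $J(\theta)+O(n^{-4})$. Letting the width of $\theta$ tend to infinity proves the upper bound in part 3.

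By this bound, all global minima of width $w\ge C$ satisfy $J\le J_\infty+\varrho'$, so adding a neuron proves part 2. Summing part 2 over the widths gives the lower bound in part 3. The finitely many small widths are covered by adjusting the constants. ∎

## 4 Discretization

With layer-steps $\rho_1,\dots,\rho_L$ summing to one, the discrete network of [9] is

$$\alpha_k=(1-\rho_k\tilde L)\alpha_{k-1}+\rho_k\big(W_k\sigma(\alpha_{k-1})+\xi_k\big),$$

and the integral in $\mathcal L$ becomes a sum with weights $\rho_k$. If $\rho_k\tilde L=1$ for all $k$, this is an FCNN, and on four datapoints the plateau starts by width $20$ at any depth [2]. With small steps, the required width grows with the number of layers.

**Corollary 8.** *On the datasets of Theorem 1, a discrete network that is optimal over all widths has width at least $c\,(\max_k\rho_k)^{-1/4}$. For equidistant steps this is $c\,L^{1/4}$.*

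*Proof.* Let $\rho=\max_k\rho_k$, and let $\mathcal L^\rho_w$ be the discrete minimum. Minimizers of both problems have bounded norm, by comparison with $\theta=0$.

Replace a continuous network of bounded norm by the discrete one with cell-averaged weights. The error made in one step is at most

$$C\Big(\int_{\rm cell}(1+\|W\|+\|\xi\|)\Big)^2\le C\rho\int_{\rm cell}(1+\|W\|^2+\|\xi\|^2).$$

By Grönwall's inequality the outputs differ by $O(\rho)$. Averaging does not increase the norm, and every discrete network comes from a piecewise constant one of the same norm. Hence $|\mathcal L^\rho_w-\mathcal L_w|\le C\rho$ for all $w$, and an optimal width must satisfy $cw^{-4}\le2C\rho$. ∎

## 5 Conclusion

The width threshold of the Cost of Identity does not extend to representation geodesics. Four datapoints can require infinitely many neurons, this persists under perturbation of the data, and the price of stopping at width $w$ is then of order $w^{-4}$.

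Our datasets depend on $\tilde L$ and $\lambda$, and the proof uses learned maps at both ends. We leave open the version in which the data are padded with zeros, whether other datasets have a slower rate than $w^{-4}$, and the best exponent in Corollary 8.

## A Proofs

### A.1 The Fastest Rotation

**Proof of Proposition 2.** For admissible $\mu$, the function $v_\mu$ is Lipschitz, has compact support in $(-\frac\pi2,\frac\pi2)$, and solves $v_\mu''+4v_\mu=\mu$. Since $\mu$ has mass $2$, we get $\int v_\mu=\frac12$.

Define $v^*$ to be $v_0$ on $[-s_1,s_1]$, to be $v_0\sin(2(s_2-|\psi|))/\sin\omega$ for $s_1\le|\psi|\le s_2$, and to be zero elsewhere. Then $(v^*)''+4v^*=\mu^*$ and $\int v^*=\frac12$. Integrating against $1$, $\cos2s$ and $\sin2s$ shows that $\mu^*$ is admissible, and $v_{\mu^*}=v^*$.

We build a dual certificate. Let $\Phi$ be the even $C^1$ function that vanishes on $[-s_1,s_1]$ and solves

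$$\Phi''+4\Phi=v_0^{-2}-\mathbf 1_I\,(v^*)^{-2}.$$

On $[s_1,s_2]$, in the variable $x=2(s_2-\psi)\in[0,\omega]$, the right side equals $v_0^{-2}(1-\mathbf 1_{x>\omega'}\sin^2\omega/\sin^2x)$. Its integral against $\cos x$ vanishes by the definition of $\omega'$. Its integral against $\sin x$ vanishes by the definition of $\omega$. Hence $\Phi(s_2)=\Phi'(s_2)=0$.

The right side is positive for $x<\omega'$ and for $\pi-\omega<x<\omega$. Integrating from the double zeros at $s_2$ and $s_1$ shows that $\Phi>0$ for $x\in(0,\omega']\cup[\pi-\omega,\omega)$, and also for $\psi\in(s_2,\frac\pi2)$. On the remaining interval, $\Phi''+4\Phi\le0$ and the boundary values are positive. Its length in $\psi$ is less than $\frac\pi2$, so $\Phi>0$ there by the maximum principle. Thus $\Phi\ge0$ on $(-\frac\pi2,\frac\pi2)$, and it vanishes exactly on the support of $\mu^*$.

If $\psi(\tau)\ge\psi_1$, then $v_\mu>0$ on $I$ and $\int_I1/v_\mu\le\tau$. Integrating the equation of $\Phi$ against $v_\mu$ gives $\int_Iv_\mu/(v^*)^2=\tau-\int\Phi\,d\mu$. Therefore

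$$\int_I\frac1{v_\mu}=2\int_I\frac1{v^*}-\tau+\int\Phi\,d\mu+\int_I\frac{(v_\mu-v^*)^2}{v_\mu(v^*)^2}.$$

Taking $\mu=\mu^*$ shows that $\int_I1/v^*=\tau$. For our $\mu$, the last two terms must then vanish. So $\mu$ is supported on the support of $\mu^*$ and agrees with $\mu^*$ inside $I$. The masses at $\pm s_2$ are determined by $\int ee^Td\mu=I_2$. ∎

### A.2 Anchors and Probe

**Proof of Proposition 3.** *(1) A volume bound.* We consider two situations:

- **(a)** The bias is deleted, and $\Delta_t$ has the independent columns $\alpha_t(x_1),\alpha_t(x_2)$, which form an acute angle for all $t$.
- **(b)** The points $\alpha_t(x_1),\alpha_t(x_2),\alpha_t(x_3)$ form an acute triangle for all $t$, and $\Delta_t$ has the columns $\alpha_t(x_i)-\alpha_t(x_3)$ for $i=1,2$.

Define $\Sigma_t$ in the same way from $\sigma(\alpha_t)$, and $\Delta_{\rm in},\Delta_{\rm out}$ from the inputs and outputs. Let $P=\Delta\Delta^+$, $M=\Sigma\Delta^+$ and $\operatorname{vol}\Delta=\det(\Delta^T\Delta)^{1/2}$. In both situations

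$$\dot\Delta=(WM-P)\Delta,\qquad \partial_t\log\operatorname{vol}\Delta=\operatorname{Tr}(WM)-2.$$

We claim that $\langle M,P-M\rangle\ge0$. This quantity is the sum over rows $j$ of $\Sigma_j(\Delta^T\Delta)^{-1}(\Delta_j-\Sigma_j)^T$.

In (a), the rows $\Sigma_j\ge0$ and $\Delta_j-\Sigma_j\le0$ have disjoint supports, and the off-diagonal entry of $(\Delta^T\Delta)^{-1}$ is negative. So each term is non-negative.

In (b), the term of a neuron with activations $a$ equals

$$\sum_{i<k\le3}c_{ik}\big(\sigma(a_i)-\sigma(a_k)\big)\big((a_i-\sigma(a_i))-(a_k-\sigma(a_k))\big),$$

where $c_{ik}>0$ is proportional to the cotangent of the angle opposite the edge $ik$. This is non-negative because $\sigma$ and $\mathrm{id}-\sigma$ are nondecreasing.

The claim gives $\|M\|^2\le2-\|P-M\|^2$. Expanding $\|W-M^T\|^2$, we obtain

$$\|W\|^2\ge2+2\,\partial_t\log\operatorname{vol}\Delta+\|W-M^T\|^2+\|P-M\|^2.$$

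Now apply $s^2\ge1+2\log s+(s-1)^2$ to the two nonzero singular values of $U$ and of $VP_\tau$. With $E$ the polar factor of $U$, this yields

$$\|\theta\|^2\ge4+2\tau+2\log\frac{\operatorname{vol}\Delta_{\rm out}}{\operatorname{vol}\Delta_{\rm in}}+\mathcal D,\tag{5}$$

where

$$\mathcal D=\|U-E\|^2+\|V-VP_\tau\|^2+\int_0^\tau\big(\|W-M^T\|^2+\|P-M\|^2+\|\xi\|^2\big).$$

*(2) Near equality.* Suppose that $\mathcal D\to0$ and $f(x_i)\to x_i$ for $i\le3$, along a bounded sequence. Then $WM-P\to0$ in $L^2$, so $\Delta_t-E\Delta_{\rm in}\to0$ and $P_t-EE^T\to0$ uniformly. It follows that $W-EE^T\to0$, $VE\to I_2$ and $V-E^T\to0$. That is, $\|\theta-\theta_E\|\to0$.

The solution $q_i$ of (4) for $\mu_E$ started at $x_i$ satisfies $\dot q_i=E^T\sigma(-Eq_i)$ and $\partial_t\|q_i\|^2=-2\|\sigma(-Eq_i)\|^2$. Since $q_i(\tau)\to x_i$, we get $q_i\to x_i$ uniformly and $\sigma(-Ex_i)\to0$. In particular $\alpha_t(x_i)-Ex_i\to0$ uniformly in $t$.

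*(3) Near-optimal triangles are acute.* If $\|\theta\|^2\le5+2\tau$, the maps $x\mapsto\alpha_t$ and $\alpha_t\mapsto f$ are $C_0$-Lipschitz, with $C_0$ depending only on $\tau$. Fix $\delta<1/(4C_0^2)$.

Consider a sequence with $\Lambda\to\infty$ and $J_0(\theta)\le J^*+o(1)$. Then $\|\theta\|^2\le4+2\tau+o(1)$ and $f(x_i)\to x_i$. As $\beta\to0$, the outputs also converge after deleting the bias. For the network without bias, eventually

$$\|\alpha_t(x_1)-\alpha_t(x_2)\|\le2\delta C_0<\frac1{2C_0}\le\|\alpha_t(x_1)\|.$$

So the two vectors form an acute angle. They are independent by homogeneity, because their outputs are. We are in situation (a), and (5) gives $\mathcal D\to0$. By step (2), the three anchors stay nearly equilateral at every layer.

*(4) Conclusion.* For a fixed large $\Lambda$, situation (b) therefore holds whenever $J_0\le J^*+c$. Then (5) gives

$$J_0\ge4+2\tau+\mathcal D+\Big[\kappa\sum_{i\le3}\|f(x_i)-y_i\|^2+2\log\frac{\operatorname{area}(f(x_1),f(x_2),f(x_3))}{\operatorname{area}(x_1,x_2,x_3)}\Big].$$

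For large $\kappa$, the outputs lie in a small ball around $(x_i)_{i\le3}$ on which the bracket is strongly convex. By the choice of $y_i$, its gradient vanishes at $f(x_i)=x_i$. Hence $J_0\ge J^*+\mathcal D+c\sum\|f(x_i)-x_i\|^2$, and step (2) finishes the proof. ∎

Along a sequence with $J_0\to J^*$, every weak limit of $\mu_E$ is supported in $[-s_\delta,s_\delta]$ and is admissible. The flow (4) depends continuously on $\mu$. Carathéodory's theorem on small intervals approximates $\mu^*$ by finitely supported admissible measures on $[-s_2,s_2]$. So $J_\infty=J^*$ for the reference dataset, and Proposition 2 gives

$$\mu_E\to\mu^*\quad\text{along every minimizing sequence.}\tag{6}$$

On bounded parameters, $J$ and $R$ are locally Lipschitz in the data, uniformly in the width. Thus (6) also holds when the datasets converge to the reference one and $J-J_\infty\to0$.

**Proof of Proposition 4.** Let $J^h$ be the loss with target $y_4+h\nu$, and let $\phi(h)$ be its infimum over all widths. For $h>0$ this target has angle larger than $\psi_1$, so $\phi(h)>J^*=\phi(0)$ by Propositions 2 and 3.

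Since $\phi$ is locally Lipschitz, there are arbitrarily small $h>0$ with $\phi'(h)>0$. For such an $h$, choose $k>0$ with $\phi(h+k)-\phi(h)>\kappa k^2$. Every network, with residual $r_4$ computed for $J^h$, satisfies

$$\phi(h+k)\le J^{h+k}(\theta)=J^h(\theta)+2k\,r_4\cdot\nu+\kappa k^2.$$

So $r_4\cdot\nu$ is bounded below by a positive constant when $J^h(\theta)$ is close to $\phi(h)$. By uniform continuity in the data, this persists on a neighborhood of the dataset. ∎

### A.3 Regular Neurons

It suffices to prove Propositions 5 and 6 along an arbitrary sequence of $\varrho$-good minima with $\varrho\to0$. We drop the index and pass to subsequences freely.

Let $E$ be the frames of Proposition 3. We have $R\to R^*=(r_1^*,r_2^*,r_3^*,0)$, so $\epsilon\to0$. The matrices $A$ and $B$ are bounded and Lipschitz in $t$, and the fourth column $B_{\cdot4}$ is $O(\epsilon)$. By (2), each neuron has $\|z\|\le C\|z(0)\|$, so $\sum\|z\|^2\le C$.

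We know that $W-EE^T\to0$ and $\xi\to0$ in $L^2$. Since the anchors are affinely independent, (1) gives $B_{\cdot i}-Er_i^*\to0$ for $i\le3$, first in $L^2$ and then uniformly. Hence, uniformly in $t$,

$$G\to G^*=R^{*T}R^*,\qquad K\to K^*=\tilde X^T\tilde X+\beta^2\mathbf 1\mathbf 1^T+\operatorname{diag}(0,0,0,k).$$

Here $\tilde X=(x_1,x_2,x_3,q+\dot q)$ is the limit of $E^T\sigma(A)$, and $k(t)\ge0$. For $u\in\mathbb R^2$ define

$$z_u=\big((u\cdot x_1,\,u\cdot x_2,\,u\cdot x_3,\,u\cdot q),\ R^{*T}u\big).$$

In the limit the on and off systems coincide, and $z_u$ solves them with both boundary conditions.

**Lemma 9.** *Let $(a,b)$ satisfy $\dot a=-a+K^*b$ and the limiting boundary conditions. Suppose that*

$$[a\cdot b]_0^\tau=\int_0^\tau\big(b^TK^*b-\|R^*\tilde a\|^2\big),\qquad\text{where }\tilde a=a\text{ or }\tilde a=\sigma(a).$$

*Let $u=Xb(0)$. Then $a$ is the position of $z_u$, $\tilde Xb=u$ and $\mathbf 1^Tb=0$. If $\tilde a=\sigma(a)$, then also $u\cdot x_i\ge0$ for $i\le3$.*

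*Proof.* Solve $\dot u=-u+\tilde Xb$ from $u(0)=Xb(0)$, and $\dot u_0=-u_0+\beta^2\mathbf 1^Tb$ from $u_0(0)=0$. Then $a_i=u\cdot x_i+u_0$ for $i\le3$, so $R^*a=u$, and $a\cdot b=\|u\|^2$ at both ends. The hypothesis becomes

$$0=\int_0^\tau\Big(\|\dot u\|^2+\beta^2(\mathbf 1^Tb)^2+kb_4^2+\big(\|R^*a\|^2-\|R^*\tilde a\|^2\big)\Big).$$

Since $\|R^*a\|^2=\frac1{6\delta^2}\sum_{i<j\le3}(a_i-a_j)^2$, all four terms are non-negative, and so they vanish. Thus $u$ is constant and $u_0=0$. Moreover $\dot a_4=-a_4+u\cdot(q+\dot q)$, which gives $a_4=u\cdot q$.

If $u\neq0$, then $a_1,a_2,a_3$ are not all equal. For $\tilde a=\sigma(a)$, the last term then vanishes only if they are all non-negative. ∎

**Proof of Proposition 5.** *(1) Limits of neurons.* Neurons normalized to $\|z\|=1$ are uniformly Lipschitz. Any limit solves (2) with kernels $K^*,G^*$ and a weak limit of the gates. It has $b_4=0$, because the last row of $G^*$ vanishes.

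By Lemma 9, the limit is a positive multiple of $z_{e(s)}$ with $|s|\le s_\delta$. Here $e(s)$ is the limiting direction of the neuron's row $Xb(0)$ of $U$. The positions converge in $C^1$, and the limit $a_4\propto\|q\|\sin(\psi-s)$ has a positive derivative at its only possible zero.

By (6) and $\|U-E\|\to0$, every $s$ in the support of $\mu^*$ arises in this way. This proves that the crossing layers become dense in $\mathcal T$. Regularity will follow once we exclude the limits $s=\pm s_\delta$.

*(2) The momentum of the probe.* Let $\mathsf D(t)$ be the $w\times w$ diagonal matrix of gates on the probe. By step (1), for almost every $t$,

$$E^T\mathsf DE\to H=\int_{s<\psi(t)}e(s)e(s)^Td\mu^*(s).$$

In the basis $(q/\|q\|,e(\psi))$, the off-diagonal entry of $H$ is $v^*(\psi)$, and $H_{22}-H_{11}=(v^*)'(\psi)$. We have $\dot q=Hq-q$.

By the backward equation, $E^TB_{\cdot4}/\epsilon$ converges uniformly to a solution of $\dot g=g-Hg$, with $\|g(\tau)\|=1$ and $g(\tau)\cdot\nu\ge0$. For neurons tending to $z_u$ and $z_{u'}$, it follows that

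$$\epsilon^{-1}a'^T(G-G^-)a\to(u\cdot q)(u'\cdot g)+(u'\cdot q)(u\cdot g).\tag{7}$$

Put $g_r=g\cdot q$ and $g_\psi=\|q\|\,g\cdot e(\psi)$. The equations of $q$ and $g$ show that $g_r$ is constant and that $\frac{d}{d\psi}(v^*g_\psi)=-2v^*g_r$.

Take two neurons with limiting directions $s<s'$ in the support of $\mu^*$. They are positive on the anchors, so only their gates on the probe differ. Integrating (3) and using (7),

$$0=\mathcal I(s,s'):=\int_{I\cap[s,s']}\big[g_\psi\sin(2\psi-s-s')+2g_r\sin(\psi-s)\sin(\psi-s')\big]\frac{d\psi}{v^*}.$$

On $[-s_1,s_1]$ we have $g_\psi=\text{const}-2g_r\psi$, and so

$$\mathcal I(-s_1,s_1)=\frac{2g_r}{v_0}\int_{-s_1}^{s_1}\big[-\psi\sin2\psi+\sin(\psi+s_1)\sin(\psi-s_1)\big]d\psi.$$

The bracket is negative, so $g_r=0$. Therefore $g(\tau)=\nu$ and $g_\psi=c_0/v^*$ with $c_0>0$.

*(3) No neuron vanishes on an anchor.* Suppose that $z\to z_{e(\mp s_\delta)}$, so that $a_i\to0$ for exactly one anchor $i$. Pair it with a neuron $z'\to z_{e(0)}$. Let $\bar D$ be $D$ with its $i$-th gate set to one. Then

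$$a'^T(DGD-\bar DG\bar D)a=-(1-D_{ii})\big[a'_i\,(G\sigma(a))_i+a_i\,(G\bar Da')_i\big].$$

The bracket is eventually negative. Indeed $a_i'$ has a positive limit, and $(G\sigma(a))_i$ has the same limit as $-(a_1+a_2+a_3)/(6\delta^2)$. So this part of (3) is non-negative.

The integral of the remaining part, divided by $\epsilon$, tends to $\mathcal I(-s_\delta,0)$ or to $-\mathcal I(0,s_\delta)$. These are equal because $v^*$ is even. Since $\mathcal I(-s_2,0)=0$, the addition formula for the sine gives

$$\mathcal I(-s_\delta,0)=c_0\sin(s_\delta-s_2)\int_{-\psi_1}^0\frac{\cos(2\psi+s_2)}{v^*(\psi)^2}\,d\psi>0,$$

where we used $|2\psi+s_2|\le s_2<\frac\pi2$. This contradicts $\int\dot\Omega=0$. ∎

### A.4 Trial Neurons

**Proof of Proposition 6.** *(1) Existence.* Let $\Psi^-$ be the $8\times4$ solution of the off system with $\Psi^-(0)=\binom{X^TX}{I_4}$. Let $\Psi^+$ be the solution of the on system with $\Psi^+(\tau)=\binom{I_4}{R^TR}$. The form $\Omega$ vanishes on each of their column spaces.

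The one-sided values $\zeta^\pm(t)=z^t(t\pm)$ lie in these spaces. They must satisfy eight linear equations: four for the continuity of $a$, two for the continuity of $b_1,b_2$, and $a_3=1$, $a_4=0$.

Consider a solution of the homogeneous equations in the limit. Since $a_3(t)=a_4(t)=0$, the product $a\cdot b$ does not jump, and Lemma 9 applies with $\tilde a=a$. Then $u\cdot x_3=u\cdot q(t)=0$, so $u=0$ and $a=0$. It follows that $b=0$ after $t$, and that $b(0)=e^{-t}(0,0,S,\chi)$. Finally $0=u=Xb(0)$ forces $S=\chi=0$.

The system is therefore eventually invertible, uniformly on $\mathcal T$. Its solution converges to $z_u$, with $u$ a positive multiple of $e(\psi(t))$. So $z^t$ is regular.

*(2) Smoothness.* Let $Z^\pm$ be the sums of $zz^T$ over the neurons that are on and off at layer $t$. They determine $K$ and $G$. In a gap, $(\Psi^\pm,Z^\pm)$ is a bounded solution of a fixed polynomial ODE whose coefficients are smooth in $t$.

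The quantities $z^t(0),z^t(\tau),S,\chi$ are rational in $\Psi^\pm(t)$, with denominator bounded away from zero. Their derivatives are thus polynomials in $Z^\pm$ with bounded coefficients. At a crossing layer only $Z^\pm$ jumps, by $O(m(t))$. This proves part 1 and the bound on the jump of $S'''$.

At a crossing layer, a rescaled actual neuron solves the eight equations, so $S=\chi=0$. Next, $\dot\zeta^\pm$ differs from the vector field of the corresponding system by an element of the column space of $\Psi^\pm$. Writing $\zeta^\pm=(a,b^\pm)$ and using $a_4=0$, we get

$$\Omega(\zeta^\pm,\dot\zeta^\pm)=2a\cdot b^\pm-a^TGa-(b^\pm)^TKb^\pm.$$

Subtract the two identities. Since the coordinates $a_3=1$ and $a_4=0$ of $\zeta^\pm(t)$ do not depend on $t$,

$$S'=2S-(b^--b^+)^TK(b^-+b^+).$$

This vanishes at a crossing layer, which completes part 2.

*(3) Freezing the gates.* For part 3, take a sequence of gaps in $\mathcal T$. They shrink to a layer $t_0$. Continue $A$, $B$ and $\Psi^\pm$ from the gap to a fixed neighborhood of $t_0$, keeping the gates as they are in the gap. This extends $S$ smoothly. In the rest of the proof, limits and $O(\cdot)$ bounds hold in $C^4$ on this neighborhood.

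In the variables $A,B_{\cdot1},B_{\cdot2},B_{\cdot3},B_{\cdot4}/\epsilon$, the frozen equations are polynomial, also in $\epsilon$, with bounds independent of the width. At $\epsilon=0$ they admit the solutions with $A_{\cdot i}=Ex_i$ and $B_{\cdot i}=Er_i^*$ for $i\le3$, and $A_{\cdot4}=Eq$. There $q$ and $g=E^TB_{\cdot4}/\epsilon$ follow their linear equations with the constant matrix $E^T\mathsf DE$ in place of $H$.

By continuous dependence, the limits of $K$ and $G$ and the limit (7) hold in $C^4$. The functions $q$ and $g$ are now continued from $t_0$ with the constant matrix $H(t_0)$.

*(4) First order in $\epsilon$.* Choose two normalized neurons tending to $z_{u_1}$ and $z_{u_2}$, with $u_1,u_2$ independent. For each, let $z^-$ be the solution of the off system with the same value at $0$, and let $z^+$ be the solution of the on system with the same value at $\tau$. Continue them from the gap with the frozen coefficients.

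Extending linearly defines $z_u^\pm$ for all $u\in\mathbb R^2$. Since $G-G^-=O(\epsilon)$, we have $z_u^+-z_u^-=O(\epsilon\|u\|)$.

Choose $u=u(t)$ so that $z_u^-(t)$ has $a_3=1$ and $a_4=0$. The pair $z_u^\pm(t)$ solves the eight equations up to $O(\epsilon)$. Hence $\zeta^\pm-z_u^\pm$ is an $O(\epsilon)$ element of the column space of $\Psi^\pm$. Because $\Omega$ vanishes on each column space, the cross terms in the following expansion are of second order:

$$S(t)=\Omega(\zeta^+,\zeta^-)=\Omega\big(z^+_{u(t)},z^-_{u(t)}\big)(t)+O(\epsilon^2).$$

For fixed $u$, the function $\Omega(z_u^+,z_u^-)$ is $O(\epsilon)$, and its derivative is given by (3). By (7), along a subsequence there is a quadratic form $\Theta$ such that

$$\frac{S(t)}\epsilon\to\bar S(t)=\Theta(u(t))+2\int_{t_0}^t\big(u(t)\cdot q(t')\big)\big(u(t)\cdot g(t')\big)\,dt',$$

where in the limit $u(t)\cdot q(t)=0$ and $u(t)\cdot x_3=1$.

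*(5) The sign.* On $\mathcal T$ we have $v^*=v_0$ and $(v^*)'=0$. In the polar basis at $t_0$, the matrix $H(t_0)$ thus has equal diagonal entries and off-diagonal entry $v_0$. Also $g(t_0)$ is a positive multiple of the second basis vector.

Put $x=v_0(t-t_0)$ and $y=\tanh x$. Up to positive scalar factors whose product is constant,

$$q=(\cosh x,\sinh x),\qquad g=(-\sinh x,\cosh x).$$

Hence $u(t)=n(t)(-y,1)$ for a smooth function $n>0$. We compute

$$\int_0^x(\sinh x'-y\cosh x')(\cosh x'+y\sinh x')\,dx'=\frac{y^2}2-y\operatorname{artanh}y.$$

It follows that $\bar S=n^2\,[P(y)-c_1\,y\operatorname{artanh}y]$, with $c_1>0$ and $P$ a polynomial of degree at most two.

By part 2 and Rolle's theorem, each of $S,S',S'',S'''$ vanishes somewhere in the closed gap. So $\bar S$ and its first three derivatives vanish at $t_0$. Since $y\operatorname{artanh}y=y^2+\frac13y^4+O(y^6)$, this forces $P(y)=c_1y^2$, and then $\bar S''''(t_0)<0$.

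Every sequence of gaps therefore has a subsequence on which $S''''/\epsilon$ converges uniformly to a negative number. This proves part 3. ∎

### A.5 Exchanging Neurons

**Proof of Proposition 7.** Write $\delta K=K'-K$, $\delta G=G'-G$ and $\delta F=A_\tau'^TA_\tau'-A_\tau^TA_\tau$. Let $A'+\mathcal E$ be the true activations of $\theta'$. Then $\mathcal E_0=0$ and

$$\dot{\mathcal E}=-\mathcal E+B'\sigma(A')^T\big(\sigma(A'+\mathcal E)-\sigma(A')\big)+B'\,\delta K.$$

Grönwall's inequality gives $\|\mathcal E\|\le Cd$. Reading the equation row by row then gives $\|\mathcal E_j\|\le Cd\,\|z_j\|$.

By regularity, a coordinate of $z_j$'s position is within $Cd\|z_j\|$ of zero only on a set of layers of measure $O(d)$. So in row $j$, the linearization error $\sigma(A'+\mathcal E)-\sigma(A')-\sigma'(A')\odot\mathcal E$ has $L^1$ norm $O(d^2\|z_j\|)$.

Away from the jump of the trial neuron,

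$$\partial_t\langle B',\mathcal E\rangle=\big\langle\sigma(A')G',\,\sigma(A'+\mathcal E)-\sigma(A')\big\rangle-\big\langle\sigma(A')G,\,\sigma'(A')\odot\mathcal E\big\rangle+\operatorname{Tr}(G'\delta K).$$

The first two terms together integrate to $O(d^2)$, and the jump contributes $O(\eta d(|S|+|\chi|))$. Writing $\simeq$ for equality up to these errors,

$$\langle B'_\tau,\mathcal E_\tau\rangle\simeq\int_0^\tau\operatorname{Tr}(G\,\delta K).$$

The outputs change by $R\,\delta F+RA_\tau'^T\mathcal E_\tau=O(d)$. Since $B'_\tau=A'_\tau R^TR$, the change in the data term is

$$\simeq-2\operatorname{Tr}(R^TR\,\delta F)-2\int_0^\tau\operatorname{Tr}(G\,\delta K).$$

By (1), the change in $\|\theta\|^2$ is

$$\simeq\operatorname{Tr}(X^TX\,\delta G_0)+\operatorname{Tr}(R^TR\,\delta F)+\int_0^\tau\operatorname{Tr}(G\,\delta K+K\,\delta G).$$

Adding the two gives $J(\theta')-J(\theta)\simeq\sum_{\rm new}Q(z)-\sum_{\rm old}Q(z)$, where

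$$Q(z)=\|Xb(0)\|^2+\int_0^\tau\big(b^TKb-\sigma(a)^TG\sigma(a)\big)-\|Ra(\tau)\|^2.$$

By (2), the integrand is $\partial_t(a\cdot b)$, and the two boundary terms are the values of $a\cdot b$ at $0$ and at $\tau$. So $Q$ vanishes on every solution of (2), while $Q(z^t)=a(t)\cdot(b(t-)-b(t+))=S(t)$. ∎
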